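# The optimal rate for comparing two nonparametric graphical models is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy equivalence search extends to nonparametric directed acyclic graph (DAG) models once there is a test for comparing neighbouring models. Aragam (2024) proposed such a test under a separation condition whose rate is an explicit function of the graph. We ask how far a condition of this kind can be improved and extended to arbitrary pairs of DAGs. For Lipschitz factorizations, we bound the minimax separation exponent above and below by graphical quantities, which agree within a factor of four for nested models. In general the two bounds can differ by a factor of order $d$, the number of variables. We prove that the exponent can lie at either end and that no algorithm can tell which. Consequently, every computable exponent that is valid for all pairs is $O(1/d)$ along some sequence of pairs whose optimal exponent stays bounded away from zero. The proof encodes a computation in two Markov factorizations so that the curse of dimensionality appears exactly when the computation halts.

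## 1 Introduction

A DAG $G$ on $d$ variables specifies the model $\mathcal M(G)$ of densities that factor as
$$p(x)=\prod_{j=1}^d f_j(x_j\mid x_{\mathrm{pa}(j)}).\tag{1}$$
Score-based structure learning selects among these models by comparing them two at a time. In regular parametric families the comparisons can be made with the BIC. When the factors are only known to be smooth, it is less clear how to make them and how much data they require.

Aragam (2024) recast the greedy equivalence search (GES) of Meek (1997) and Chickering (2002) in terms of pairwise tests, and identified the comparison of two nonparametric DAG models as a problem in its own right. He calls a test *globally consistent* if it prefers a correct model to an incorrect one, and prefers the graph with fewer edges when both are correct. His consistency theorem concerns neighbouring graphs. Its assumption (A2) separates the truth from the wrong model by an amount computed from the in-degrees. For Lipschitz factors this amount has order $n^{-1/(s+3)}$, where $s$ is the maximum in-degree of the larger graph.

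It is natural to seek a sharp condition that covers all pairs. Let $\kappa(G,H)$ be the supremum of the exponents $\kappa$ for which $G$ and $H$ can be compared reliably at separation $n^{-\kappa}$. One would like a formula for $\kappa(G,H)$, or at least for its order of magnitude, in terms of the two graphs. We give a formula for the order of magnitude when the models are nested. Our main result is that no computable formula does the same for all pairs.

### 1.1 Related work

Conditional independence (CI) cannot be tested uniformly without assumptions (Shah and Peters, 2020). Neykov et al. (2021) obtained minimax rates under smoothness, building on goodness-of-fit theory (Ingster, 1987; Arias-Castro et al., 2018). The exponents in these works are explicit functions of smoothness and dimension. For parametric graphical models, Evans (2020) and Guo and Richardson (2020) showed that non-nested comparisons depend on how the two models intersect. The intersection also drives our result.

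The closest precedent for our reduction is Li (2024), who proved that it is undecidable whether two DAGs together imply a given CI relation. This followed the undecidability of general CI implication (Li, 2022; Kühne and Yashfe, 2022). These theorems do not yield testing rates, for three reasons. Their constructions use deterministic relations on alphabets of unbounded size, whereas our factors are positive and have a fixed Lipschitz constant. An exact implication carries no quantitative bound when its premises hold only approximately. Finally, an implied CI relation need not affect the difficulty of distinguishing the two graphs. We use a different construction, which addresses all three points.

Undecidability has also appeared in learning theory (Ben-David et al., 2019) and for error exponents of distributions that are themselves defined by programs (Leshem, 2026). Here the input is just two finite graphs, and the function classes are the usual Lipschitz ones. To our knowledge, this is the first uncomputability result for a minimax separation exponent in graphical models.

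Several tools are borrowed. The graphical quantities come from characteristic imsets (Studený et al., 2010). Encoding computations by identities between words goes back to Post (1947) and, for finite models, Gurevich (1966). Keeping a history to make a computation reversible is due to Bennett (1973). Our expansion of a density over connected sets is modelled on Drton and Richardson (2008), and its realization by hidden variables is in the spirit of Evans (2018).

### 1.2 Overview

Section 3 gives a globally consistent test and graphical bounds on $\kappa(G,H)$. Section 4 constructs two DAGs from a program. If the program runs for a long time, a density that satisfies the first graph and nearly satisfies the second must make two designated variables nearly independent. If the program halts, these variables can be dependent under a density that satisfies both graphs. Section 5 attaches a high-dimensional factor that affects the comparison only through this dependence, which gives the main result, Theorem 5.1. All proofs are in the appendices.

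## 2 Preliminaries

**Notation.** Variables take values in $[0,1]$, and densities are with respect to Lebesgue measure. We identify vertices with variables and write $p_S$ for a marginal. The Hellinger distance is given by $\rho^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $\rho^2\le\|p-q\|_1\le2\rho$ and $\rho^2\le\mathrm{KL}(p\|q)$.

### 2.1 Graphical models and smoothness

Fix any $L>0$. Let $\mathcal D(G)\subset\mathcal M(G)$ consist of the densities whose factors in (1) are strictly positive and $L$-Lipschitz. This is assumption (A1) of Aragam (2024). Each factor is at most $1+L$, so these densities and their marginals are bounded and Lipschitz, with constants depending only on $d$ and $L$.

A set $T$ of vertices is *characteristic* for $G$ if $T\setminus\{j\}\subset\mathrm{pa}_G(j)$ for some $j\in T$. By acyclicity, this $j$ is unique.

### 2.2 Tests and separation

A *pair* $(G,H)$ consists of two DAGs on the same $d$ vertices, with $H$ having fewer edges. A test receives $n$ i.i.d. observations from $p$ and selects one graph. At separation $\varepsilon$, the required answers are:

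- **(G1)** Select $G$ if $p\in\mathcal D(G)$ and $\rho(p,\mathcal M(H))\ge\varepsilon$. Select $H$ if $p\in\mathcal D(H)$ and $\rho(p,\mathcal M(G))\ge\varepsilon$.
- **(G2)** Select $H$ if $p\in\mathcal D(G)\cap\mathcal D(H)$.

**Definition 2.1.** Let $R_n(\varepsilon)$ be the infimum over tests of the largest error probability among these densities. The *separation exponent* is
$$\kappa(G,H)=\sup\{\kappa\ge0:R_n(n^{-\kappa})\to0\}.$$

*Remark 2.1.* This is a uniform version of Aragam's global consistency. His condition (A2) measures distance between tuples of conditional densities. We use joint densities because two general DAGs need not share a topological order.

## 3 Graphical bounds

Let $D(G,H)$ be the largest size of a set that is characteristic for $G$ but not for $H$. Let $\overline D(G,H)$ be the largest size of a set that is characteristic for exactly one of them. Since $G$ has more edges, $2\le D\le\overline D\le d$.

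**Proposition 3.1.** *For every pair,*
$$\frac1{2\overline D+4}\le\kappa(G,H)\le\frac2{D+4}.\tag{2}$$
*If $\mathcal M(H)\subset\mathcal M(G)$, then $D=\overline D$.*

Thus a globally consistent test always exists at a polynomial rate. When $D=\overline D$, the exponent is determined within a factor of four. This covers every comparison made by GES: if $G$ adds an edge $k\to j$ to $H$, then $D=\overline D=|\mathrm{pa}_H(j)|+2$, whatever the other in-degrees are. The rest of the paper concerns the case $D\ll\overline D$.

## 4 Computation with two Markov factorizations

### 4.1 Programs

A *program* is a finite list of positive fractions together with a positive integer $x_0$. One step multiplies the current integer by the first fraction that gives an integer. The program halts if there is no such fraction. It is undecidable whether a program halts (Conway, 1987).

Let $M$ be the product of the denominators. The fraction used at $x$, if there is one, depends only on $\xi=x\bmod M$. Call it $u_\xi/v_\xi$. Choose a prime $\beta$ larger than every denominator and larger than $x_0$ times every numerator.

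We simulate the program with a finite transducer. Its letters are the digits $j\in\{0,\dots,\beta-1\}$, the records $[\xi]$ for $\xi\in\mathbb Z_M$, a starred copy of each of these, and an end marker $\#$. Its transitions are as follows.

| State | Input | Output | New state |
|---|---|---|---|
| start | $\#$ | $x_0^*$ | stop |
| start | $j^*$ | $j$ | count$(j\bmod M)$ |
| count$(\xi)$ | $j$ | $j$ | count$(\beta\xi+j)$ |
| count$(\xi)$ | $\#$ | $[\xi]^*$ | stop |
| start | $[\xi]^*$, if $u_\xi/v_\xi$ exists | $[\xi]$ | mult$(\xi,0)$ |
| mult$(\xi,e)$ | $j$ | $j'$ | mult$(\xi,e')$ |
| mult$(\xi,e)$ | $\#$ | $0^*$ | stop |
| any count or mult state | $[\xi']$ | $[\xi']$ | unchanged |

The digit $j'$ and the integer $e'$ are determined by $u_\xi j+e=v_\xi j'+\beta e'$. Carries are restricted to $|e|<\beta$, a bound that this equation preserves. In every state, the output determines the input.

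Sweep $0$ runs the transducer on $\#$. Sweep $t$ runs it on the reversed output of sweep $t-1$, followed by $\#$. Odd sweeps compute a residue, and the subsequent even sweeps multiply.

### 4.2 Two stacks

A *tile* is a transition together with a tag $(t,i)\in\mathbb Z_4^2$, subject to two restrictions. A tile that leaves the start state is a *bottom* tile and must have $i=1$. A tile with input $\#$ is a *top* tile and must have $i=t+1$. The *side* of a tile is the parity of $t$.

Let $V_\sigma$ consist of the tiles of side $\sigma\in\{0,1\}$ and one further element $z_\sigma$, the *wall*. The elements of $V=V_0\cup V_1$ are called *symbols*. We use two relations.

- A tile with tag $(t,i)$ *sits on* a tile with tag $(t,i-1)$ if it leaves the state that the latter enters. A bottom tile sits on the wall of its side. We write $r\succ v$ if $r$ sits on $v$, and then say that $r$ and $v$ *touch*.
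- A tile with tag $(t,i)$ *reads* a tile with tag $(t-1,t+1-i)$ if its input is the output of the latter. A top tile reads the opposite wall.

For a symbol $u$, let $P(u)$ be the set of tiles that read $u$ or are read by $u$. Let $A(u)$ be the set of symbols on which some member of $P(u)$ sits, and put $N(u)=P(u)\cup A(u)$.

**Lemma 4.1.** *These sets have the following properties.*

- **(C1)** *$P(u)\cap A(u)=\emptyset$, and each member of $A(u)$ touches exactly one member of $P(u)$.*
- **(C2)** *If $r\succ v$ are tiles, then $P(v)\cap N(r)=\emptyset$.*
- **(C3)** *A top tile belongs to $N(v)$ for at most one tile $v$.*
- **(C4)** *If $s$ sits on a wall $z$ and $u\in A(s)\cap N(z)$, then the member of $P(s)$ that sits on $u$ belongs to $N(z)$.*
- **(C5)** *$z_0\in A(z_1)$ and $z_1\notin N(z_0)$.*

A *stack* is a sequence $v_1\succ v_2\succ\dots\succ z_\sigma$, and $v_1$ is its *head*. A *configuration* consists of one stack on each side. A *rule* of side $\sigma$ is a triple $(u,r,v)$ with $u\in V_{1-\sigma}$, $r\in P(u)$ and $r\succ v$. When the opposite head is $u$, this rule permits the *move* that pushes $r$ onto the head $v$, and also the reverse move. The initial configuration consists of the two bare walls.

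**Lemma 4.2.** *If the program makes at least $\tau$ steps, then $(2\tau+1)^2$ moves lead from the initial configuration to one with $2\tau+1$ tiles on side $0$. If the program halts, only finitely many configurations are reachable.*

### 4.3 The core graphs

For each side $\sigma$, let $F_\sigma$ be the DAG on $V$ with edges $r\to u$ for $u\in V_{1-\sigma}$ and $r\in P(u)$. Let $\Gamma_\sigma$ be the undirected graph on $V$ that *links*

- any two symbols of $V_\sigma$ that touch,
- any two symbols of $V_{1-\sigma}$, and
- $u\in V_{1-\sigma}$ and $v\in V_\sigma$ whenever $v\notin N(u)$.

Extend these graphs to $W=V\cup\{a,b,y\}$ as follows.

- $F_0^+$ adds $z_0\to a$ and $y\to b$. The graph $\Gamma_0^+$ links $y$ to all of $V$, and links $a$ and $b$ to all of $V\setminus\{z_0\}$.
- $F_1^+$ adds $b\to a$, $z_1\to y$, and edges from both $a$ and $b$ to both walls. The graph $\Gamma_1^+$ has no new links.

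For each link of $\Gamma_0^+$, and separately for each link of $\Gamma_1^+$, introduce a new vertex called a *connector*. The DAG $G^\circ$ extends $F_0^+$. In it, each connector of $\Gamma_0^+$ is a root whose children are the endpoints of its link. The connectors of $\Gamma_1^+$ come last, form a complete DAG, and have all of $W$ as parents. Define $H^\circ$ in the same way with the indices $0$ and $1$ exchanged.

We call the common vertex set the *core* and write $d_0$ for its size. All of its variables are observed. In $H^\circ$, the vertex $b$ is a root and is the only parent of $a$.

**Proposition 4.3.** *Suppose the program makes at least $\tau\ge1$ steps. For all $p\in\mathcal D(G^\circ)$ and $q\in\mathcal M(H^\circ)$,*
$$\|p_{ab}-p_ap_b\|_1\le(1+L)^2\big(40\tau^2\|p-q\|_1+2^{-\tau}\big).$$

**Proposition 4.4.** *Suppose the program halts. There are densities $q\in\mathcal M(G^\circ)\cap\mathcal M(H^\circ)$, arbitrarily close to $1$ in $C^1$, with*
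$$q_{ab}=1+\zeta\cos(2\pi x_a)\cos(2\pi x_b)\quad\text{for some }\zeta>0.$$

Behind both results is the fact that each rule is a CI relation in one of the graphs. Such a relation is an identity between conditional expectation operators, so the two graphs together rewrite the dependence between the walls as longer and longer products. These products contract. If the rewriting stops, all the identities can be satisfied with nonzero dependence.

## 5 Uncomputability of the separation exponent

Choose integers $d_0\le D\le\overline D$. Add to the core a set $U$ of $\overline D-3$ vertices, a vertex $w$, and $1+\lceil\overline D/D\rceil$ disjoint *blocks* of $D$ vertices each.

- The DAG $G$ consists of $G^\circ$, edges from $U\cup\{a\}$ to $w$, and a complete DAG on each block.
- The DAG $H$ consists of $H^\circ$, edges from $U$ to $w$, and edges from $U\cup\{w\}$ to $a$. The block vertices are isolated.

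Both graphs are computable from the program, $D$ and $\overline D$.

**Theorem 5.1.** *The graphs $(G,H)$ form a pair on $d\le5\overline D$ vertices, with $D(G,H)=D$ and $\overline D(G,H)=\overline D$. For every $L>0$:*

*(i) If the program does not halt, then*
$$\frac1{2D+4}\le\kappa(G,H)\le\frac2{D+4}.$$

*(ii) If the program halts, then*
$$\frac1{2\overline D+4}\le\kappa(G,H)\le\frac2{\overline D+2}.$$

*Moreover, if $n\ge2$ and the program makes at least $\log_2n$ steps, then for all $\varepsilon>0$,*
$$R_n(\varepsilon)\le C(d,L)\,\varepsilon^{-2}n^{-1/(D+2)}\log^2n.\tag{3}$$

So the exponent is within a factor of four of one end of (2), and deciding which end is the halting problem. This limits every possible replacement for the rate in (A2).

**Corollary 5.2.** *Let $\widehat\kappa$ be any computable rational-valued function such that $\widehat\kappa(G,H)\le\kappa(G,H)$ for all pairs. There are $c>0$ and a sequence of pairs with $d\to\infty$ along which*
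$$\kappa(G,H)\ge c\qquad\text{but}\qquad\widehat\kappa(G,H)\le10/d.$$

We note three features of these results.

- The loss of order $d$ in Corollary 5.2 is sharp. By (2), the choice $\widehat\kappa=1/(2\overline D+4)$ never loses more than a factor of $(2d+4)/3$.
- The slow rate can set in very late. If the program halts after $\tau$ steps, (3) holds for all $n\le2^\tau$, and no computable function of $d$ bounds $\tau$.
- The preference for sparser graphs is not responsible. If (G2) is dropped, the lower bound in (i) remains valid, and the upper bound in (ii) holds with $\overline D+1$ in place of $\overline D+2$ (Remark D.1).

## 6 Discussion

For the nested comparisons that GES makes, the order of the optimal exponent can be read from the graphs. For general comparisons it cannot be computed, or even approximated within a factor $o(d)$. The restriction to neighbours in Aragam's analysis is therefore more than a convenience of the algorithm: no explicit separation condition can be both valid and nearly sharp for all pairs.

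Our examples are large and artificial, and the constant $c$ in Corollary 5.2 depends on $\widehat\kappa$. We do not know whether the inequality $\kappa(G,H)\ge c$ is undecidable for some fixed $c$. We have also not tried to close the factor of four in the nested case.

## Appendix A. Proof of Proposition 3.1

We first record three standard facts. For disjoint sets $I,J,S$, let
$$\Delta_p(I,J\mid S)=\|p_{IJS}-p_{I\mid S}\,p_{JS}\|_1.$$

**Distance from a CI relation.** If $I\perp J\mid S$ under $q$, then
$$\Delta_p(I,J\mid S)\le4\|p-q\|_1\le8\rho(p,q).\tag{4}$$
To see this, pass from $p_{IJS}$ to $q_{I\mid S}q_{JS}$, then to $q_{I\mid S}p_{JS}$, and then to $p_{I\mid S}p_{JS}$. The three steps cost at most one, one and two times $\|p-q\|_1$.

**Estimation.** A histogram with $\nu$ bins per coordinate estimates a Lipschitz density in $k$ dimensions with expected $L^1$ error $O(\nu^{-1}+\sqrt{\nu^k/n})$. For a suitable $\nu$ this is $O(n^{-1/(k+2)})$.

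**Ingster's perturbation.** Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$ and integral zero. For $|S|=k$, $\nu=\lceil n^{2/(k+4)}\rceil$ and signs $\omega_i$, put
$$g_\omega(x_S)=\frac c\nu\sum_{i\in\{0,\dots,\nu-1\}^S}\omega_i\prod_{l\in S}\phi(\nu x_l-i_l).$$
This function integrates to zero in each coordinate. Its supremum and Lipschitz constant are $O(c)$, and $\|g_\omega\|_1\asymp c/\nu$.

Suppose that under $q$ the vector $X_S$ is uniform and independent of the other coordinates. Let $\psi$ be a function of those other coordinates with $|\psi|\le1$, and set $p_\omega=q(1+\psi g_\omega)$. Then
$$\int\frac{p_\omega p_{\omega'}}q=1+\gamma\sum_i\omega_i\omega_i',\qquad 0\le\gamma\le Cc^2\nu^{-k-2}.$$
Averaging over independent uniform signs gives
$$1+\chi^2(\mathbb E_\omega p_\omega^n\,\|\,q^n)\le\exp(n^2\gamma^2\nu^k/2)\le\exp(C^2c^4).$$
For a sufficiently small constant $c>0$, therefore,
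$$\mathrm{TV}(\mathbb E_\omega p_\omega^n,\,q^n)\le1/4.\tag{5}$$

*Proof of the lower bound in (2).* Let $p^G=\prod_jp(x_j\mid x_{\mathrm{pa}_G(j)})$, and let $h$ denote differential entropy. Define $\iota_T$ by Möbius inversion from $h(X_S)=\sum_{T\subset S}\iota_T$. Then
$$\mathrm{KL}(p\|p^G)+h(X)=\sum_jh(X_j\mid X_{\mathrm{pa}_G(j)})=\sum_{T\text{ characteristic for }G}\iota_T.$$
Hence $\Lambda(p)=\mathrm{KL}(p\|p^H)-\mathrm{KL}(p\|p^G)$ is a fixed linear combination of entropies of at most $\overline D$ variables. It is nonpositive on $\mathcal D(H)$, and it is at least $\varepsilon^2$ whenever the required answer is $G$.

On a bounded interval $[0,B]$, we have $|u\log u-v\log v|\le C(|u-v|+1/n)\log n$. Plugging in histograms, truncated at the known density bound, thus estimates $\Lambda$ with expected error $O(n^{-1/(\overline D+2)}\log n)$. Select $G$ when the estimate exceeds $\varepsilon^2/2$. By Markov's inequality, the error probability vanishes at $\varepsilon=n^{-\kappa}$ for every $\kappa<1/(2\overline D+4)$.

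*Proof of the remaining claims.* Let $T$ be characteristic for $G$ but not for $H$, with $|T|=D$. For small $c$, the density $p_\omega=1+g_\omega(x_T)$ lies in $\mathcal D(G)$.

Let $j$ be the last member of $T$ in a topological order of $H$. Some $k\in T\setminus\{j\}$ is not an $H$-parent of $j$. Then $H$ implies $j\perp k\mid S$ for $S=(T\cup\mathrm{pa}_H(j))\setminus\{j,k\}$, whereas $\Delta_{p_\omega}(j,k\mid S)=\|g_\omega\|_1$. By (4), $\rho(p_\omega,\mathcal M(H))\gtrsim n^{-2/(D+4)}$. At the uniform density the required answer is $H$, so (5) gives the upper bound in (2).

Exchanging the graphs in this construction shows that a set characteristic for $H$ but not for $G$ yields a density in $\mathcal M(H)\setminus\mathcal M(G)$. This proves the claim about nested models. ∎

## Appendix B. The simulation and its stability

*Proof of Lemma 4.1.* No tile sits on a top tile, and no bottom tile sits on a tile. The letter $\#$ is never output. Starred letters are output only by top tiles and are input only by bottom tiles. If $u$ is a tile with tag $(t,i)$, the tiles in $N(u)$ have the following possible tags:
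$$\begin{array}{ll}P(u):&(t+1,\,t+2-i),\quad(t-1,\,t+1-i),\\ A(u):&(t+1,\,t+1-i),\quad(t-1,\,t-i).\end{array}\tag{6}$$

(C1) Let $u$ be a tile. Disjointness follows from (6). Suppose $r\in P(u)$ touches $v\in A(u)$. If $v$ is a tile, (6) determines the tag of $r$ and shows that $r\succ v$. If $v$ is a wall, then $r$ is a bottom tile, and at most one of the two tags for $P(u)$ has second coordinate $1$. In both cases $v$ determines the tag of $r$ and the state that $r$ leaves. Either the input or the output of $r$ is prescribed by $u$, so $r$ is unique.

If $u$ is a wall, then $P(u)$ consists of top tiles. Nothing sits on these, and a top tile is determined by the symbol on which it sits.

(C2) Compare (6) at the tags $(t,i)$ and $(t,i-1)$.

(C3) A top tile lies in $N(v)$, for a tile $v$, only if $v$ reads it. This determines the tag and the input of $v$. The input is starred, so the state is determined too.

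(C5) Exactly one tile is both top and bottom, and its tag is $(0,1)$.

(C4) Let $s$ have tag $(t,1)$, and let $r\in P(s)$ sit on $u$. If $s$ reads $r$, the input of $s$ is not $\#$ and so is starred. Then $r$ is a top tile and lies in $P(z)$. Otherwise $r$ has tag $(t+1,t+1)$. If $u$ is a tile, its tag is then $(t+1,t)$. This is impossible because tags $(t',i')$ in $N(z)$ have $i'-t'\in\{0,1\}$. If $u$ is a wall, then $t=0$, so $z=z_0$ and $u=z_1$, contrary to (C5). ∎

*Proof of Lemma 4.2.* Let $x_l$ be the integer after $l$ steps. The choice of $\beta$ gives $x_l<\beta^l$ for $l\ge1$. By induction, sweep $2l-1$ reads $l$ digits representing $x_{l-1}$, most significant first, and appends the starred record of its residue $\xi$. Sweep $2l$ can begin exactly when $u_\xi/v_\xi$ exists. It reads the digits least significant first. Summing the carry equations shows that it writes $u_\xi x_{l-1}/v_\xi$ modulo $\beta^l$, which is $x_l$. It then appends a starred leading zero.

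Now suppose that one stack holds the $t$ transitions of sweep $t-1$, with the $i$th from the bottom tagged $(t-1,i)$, and that the other stack is bare. Push the first transition of sweep $t$, tagged $(t,1)$, and pop the tile that it reads. Continue in this way, ending with the push of the top tile, which reads the wall. These $2t+1$ moves carry out sweep $t$. Sweeps $0,\dots,2\tau$ therefore give the first claim.

By (C1), a configuration allows at most one move on each side. By (C5), the initial configuration allows only one move. The moves just described alternate between the sides, so they visit every reachable configuration. If the program halts, the last tile pushed has an empty set $P$, and the sequence ends. ∎

*Proof of Proposition 4.3.* We use four consequences of the Markov properties.

First, $G^\circ$ implies $u\perp v\mid r$ for every rule $(u,r,v)$ of side $0$. Indeed, the parents of a symbol in $V_0$ are connectors. By (C1), no member of $\{u\}\cup(P(u)\setminus\{r\})$ is linked to $r$ or $v$. So $X_u$ is generated from $X_r$ and randomness independent of $(X_r,X_v)$. Likewise, $H^\circ$ implies this relation for every rule of side $1$. In that graph $(X_a,X_b)$ acts as one more connector between the walls, which are already linked by (C5).

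Second, $H^\circ$ implies $y\perp z_0\mid z_1$.

Third, $G^\circ$ implies $v\perp v''$ whenever $v\succ v'\succ v''$ on side $0$, because $v$ and $v''$ are distinct and do not touch.

Fourth, in $G^\circ$ the connectors feeding $a$, those feeding $b$, and those feeding $\{z_0,y\}$ form disjoint sets. For fixed $x_a,x_b$, it follows that
$$p(x_a,x_b)-p(x_a)p(x_b)=\mathbb E\,f(X_{z_0})g(X_y),\tag{7}$$
where $f=p(x_a\mid X_{z_0})-p(x_a)$ and $g=p(x_b\mid X_y)$. Both functions are bounded by $1+L$, and $f$ has mean zero.

Let $K_{uv}\psi=\mathbb E_p[\psi(X_v)\mid X_u]$. These operators preserve means and are contractions in $L^2$ and $L^\infty$. Attach to each stack $\alpha$ a function $f_\alpha$ of its head variable by
$$f_{z_0}=f,\qquad f_{z_1}=K_{z_1y}\,g,\qquad f_{r\alpha}=K_{rv}f_\alpha\quad\text{if $\alpha$ has head $v$}.$$
Give the configuration $(\alpha,\gamma)$ the value $\mathbb E f_\alpha f_\gamma$.

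A move by the rule $(u,r,v)$ exchanges the expectation of a function of $(X_u,X_v)$ under $p_{urv}$ for its expectation under $p_{v\mid r}p_{ur}$. By (4) and the first consequence, it changes the value by at most $4(1+L)^2\|p-q\|_1$. By the second, the initial value differs from (7) by at most the same amount.

Next, let $v\succ v'\succ v''$ on side $0$, let $\psi(X_{v''})$ have mean zero, and put $\varphi=K_{vv'}K_{v'v''}\psi$. The third consequence gives $\langle\varphi,\psi\rangle=0$ in $L^2(p)$. If $\Pi$ is conditional expectation given $X_{v'}$, then $2\Pi-I$ is an isometry, and
$$\|\varphi\|_2^2=\langle\varphi,\Pi\psi\rangle=\tfrac12\langle\varphi,(2\Pi-I)\psi\rangle\le\tfrac12\|\varphi\|_2\|\psi\|_2.$$
Thus every two tiles on side $0$ reduce the norm by a factor of at least two. The configuration in Lemma 4.2 has value at most $(1+L)^22^{-\tau}$ in absolute value. Since $4\{(2\tau+1)^2+1\}\le40\tau^2$, the claimed bound holds pointwise in $(x_a,x_b)$. ∎

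## Appendix C. Proof of Proposition 4.4

### C.1 Realizing interactions with connectors

All functions in this appendix depend on a parameter $\lambda\downarrow0$. Let $\chi_j(x)=\sqrt2\cos(2\pi jx)$ for $j\ge1$.

Let $F$ be a DAG and $\Gamma$ an undirected graph on the same vertices. For a nonempty $\Gamma$-connected set $C$, call a function *admissible on $C$* if it is a sum of a fixed number of products
$$\prod_{v\in C}\psi_v(x_v,x_{\mathrm{pa}_F(v)}),$$
where each $\psi_v$ integrates to zero in $x_v$ and tends to zero in $C^1$. Given an admissible $m_C$ for each connected $C$, consider
$$\sum_S\ \prod_{C\text{ a component of }S}m_C.\tag{8}$$
Here $S$ ranges over all vertex sets, components are taken in $\Gamma$, and the empty product is $1$. We call $C$ the *support* of the factor $m_C$. Two factors occur in the same term only if their supports are disjoint and unlinked.

**Lemma C.1.** *Add to $F$ one root connector for each link of $\Gamma$. For small $\lambda$, the function (8) is the marginal of a density that is Markov to the resulting DAG and tends to $1$ in $C^1$.*

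*Proof.* Define $\mu_C$ recursively by $m_C=\sum_\pi\prod_{B\in\pi}\mu_B$, where $\pi$ ranges over partitions of $C$ into connected sets. By induction, $\mu_C$ is admissible on $C$. Moreover, (8) is the sum of $\prod_B\mu_B$ over all families of disjoint connected sets.

List all the products that make up the functions $\mu_C$ as $\prod_{v\in C_j}\psi_{j,v}$, $j=1,2,\dots$, and choose a spanning tree $\mathcal T_j$ of each $C_j$. Make the connectors $X_e$ uniform, and put
$$f_v=1+\sum_{j:\,v\in C_j}\psi_{j,v}\prod_{e\in\mathcal T_j:\,v\in e}\chi_j(x_e).$$
For small $\lambda$ these are conditional densities, and they tend to $1$ in $C^1$.

In the expansion of $\prod_vf_v$, each vertex selects either the constant or an index $j$. Each $x_e$ occurs only at the two endpoints of $e$. By orthonormality, a term survives integration over the connectors exactly when every selected $j$ is selected by all of $C_j$. The surviving terms sum to (8). ∎

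A function is *pure on $T$* if it depends only on $x_T$ and integrates to zero in each of these coordinates. Every integrable function $g$ is uniquely a sum of pure components $g^T$, its Hoeffding decomposition. A *small polynomial* is a trigonometric polynomial of bounded degree whose coefficients are $O(\lambda)$.

**Lemma C.2.** *A small polynomial that is pure on $T$ is admissible on a connected set $C$ if every vertex in the symmetric difference of $T$ and $C$ has a child in $C$.*

*Proof.* Expand it into products of one sine or cosine for each $v\in T$. Assign the factor of $v\in T\cap C$ to $v$, and the factor of $v\in T\setminus C$ to a child in $C$. For $v\in C\setminus T$, multiply by $\cos^2(2\pi x_v)+\sin^2(2\pi x_v)$, and split each square between $v$ and a child in $C$. Finally, distribute each coefficient evenly among the $|C|$ factors. ∎

### C.2 A common density

**Step 1: pairwise interactions.** The set of reachable configurations is finite. Assign a cosine $\chi_\alpha$ to each stack $\alpha$ that occurs in one of them. Use $\chi_1$ for both bare walls and distinct higher frequencies for the other stacks. Let $|\alpha|$ be the number of tiles in $\alpha$, and let the integer $\ell$ exceed the number of tiles in every reachable configuration.

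For $r\succ v$, define
$$k_{rv}=k_{vr}=\lambda\sum\chi_{r\alpha}(x_r)\chi_\alpha(x_v),$$
summing over the occurring stacks $r\alpha$ in which $\alpha$ has head $v$. For $u,v$ on opposite sides, define
$$k_{uv}=k_{vu}=\sum\lambda^{\ell-|\gamma|-|\alpha|}\chi_\gamma(x_u)\chi_\alpha(x_v),$$
summing over the reachable configurations whose stacks $\gamma,\alpha$ have heads $u,v$. These are pure small polynomials, and $k_{z_0z_1}=\lambda^\ell\chi_1(x_{z_0})\chi_1(x_{z_1})$.

Reachability is preserved by moves in both directions. Orthonormality therefore gives
$$\int k_{ur}k_{rv}\,dx_r=k_{uv}\qquad\text{for every rule }(u,r,v).\tag{9}$$

From now on, $z$ denotes a wall and $s$ a tile sitting on it. If $u\succ s$, or if $u$ is on the side opposite to $s$, put
$$\theta_{us}=k_{us}k_{sz}-\int k_{us}k_{sz}\,dx_s.$$
This is pure on $\{u,s,z\}$. By (9),
$$\int k_{ur}\theta_{rs}\,dx_r=\theta_{us}\qquad\text{if $(u,r,s)$ or $(s,r,u)$ is a rule}.\tag{10}$$

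**Step 2: two densities that agree on the constrained sets.** Fix $\sigma$. Call the symbols in $V_\sigma$ *upper* and the others *lower*. In $(F_\sigma,\Gamma_\sigma)$, set
$$\begin{aligned}
m_{\{r,v\}}&=k_{rv}&&\text{for upper }r\succ v,\\
m_{\{r,s,z\}}&=\theta_{rs}&&\text{for upper }r\succ s\succ z,\\
m_{\{u\}}&=\textstyle\sum_{r\in P(u)}k_{ur}&&\text{for lower }u,\\
m_{\{s,z\}}&=k_{sz}+\textstyle\sum_{r\in P(s)}\theta_{rs}&&\text{for lower }s\succ z,
\end{aligned}$$
and $m_C=0$ otherwise. These functions are admissible by Lemma C.2. Let $p_\sigma$ be the resulting density (8).

Call $T\subset V$ *large* if it contains two tiles that touch, or a wall together with two tiles of that wall's side. Call $T$ *bridged* if it meets both sides and is connected in at least one of $\Gamma_0,\Gamma_1$. We claim that
$$p_0^T=p_1^T\quad\text{whenever $T$ is neither large nor bridged}.\tag{11}$$

All lower symbols are linked, so each term of $p_\sigma$ has at most one lower factor. Split that factor into its summands. A summand involves at most one upper variable $x_r$, where $r$ is a tile, and no other variable can occur in two factors. Hence the term is pure on the set of all its variables, with one exception. If $x_r$ occurs twice, there is a second component, the integral over $x_r$, which is pure on the remaining variables. We now list the components on sets that are not large.

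1. *No lower factor.* The only upper supports that are not large have the form $\{s,z\}$, and any two of these intersect. We obtain $1$ and the functions $k_{sz}$.

2. *A summand $k_{ur}$ of $m_{\{u\}}$.* By itself it contributes $k_{ur}$. Any accompanying upper support lies in $N(u)$. Suppose one of them avoids $r$. Either it is large, or it is $\{s,z\}$ and every component also involves a third upper symbol, namely $r$ or another member of the support containing $r$. In both cases all components lie on large sets.

   This leaves a single upper factor whose support contains $r$. By (C1), $r$ sits on every member of $N(u)$ that it touches. The factor is therefore $k_{rv}$ for a rule $(u,r,v)$, or $\theta_{rs}$ for a rule $(u,r,s)$. By (9), the first contributes $k_{uv}$, together with $\theta_{ur}$ if $v$ is the wall. By (10), the second contributes $\theta_{us}$.

   In total we obtain $k_{uv}$ once for each $v\in N(u)$, and $\theta_{us}$ once for each $\{s,z\}\subset N(u)$.

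3. *A summand of the lower factor $m_{\{s,z\}}$.* By themselves these contribute $k_{sz}$, and $\theta_{rs}$ for $r\in P(s)$. Any accompanying upper support lies in $N(s)\cap N(z)$. If one contains the upper wall, then $z=z_1$ by (C5). Every component then lies on the union of $\{s,z_1,z_0\}$ with a subset of $V_0$. Such a set is connected in $\Gamma_1$, so it is bridged.

   Otherwise all upper supports are pairs of touching tiles. The only further contribution is $\int k_{ur}\theta_{rs}\,dx_r=\theta_{us}$, for a rule $(s,r,u)$ with $r,u\in N(z)$. By (C1) and (C4), it occurs once for every tile $u\in A(s)\cap N(z)$.

Both densities thus have the components $1$ and $k_{sz}$, on both sides. If $u,v$ are on opposite sides and $\{u,v\}$ is not bridged, then $v\in N(u)$ and $u\in N(v)$, so both densities have the component $k_{uv}$. If $u$ is opposite to $s$ and $\{u,s,z\}$ is not bridged, then $s,z\in N(u)$ and $u\in N(s)\cap N(z)$. By (C5), $u$ is a tile, and both densities have the component $\theta_{us}$. This proves (11).

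The list also shows that all singleton components vanish and that $p_0^{\{z_0,z_1\}}=k_{z_0z_1}$.

**Step 3: correcting the other sets.** For each bridged $T$ that is not large, choose $\sigma$ such that $T$ is connected in $\Gamma_\sigma$. Add $p_{1-\sigma}^T-p_\sigma^T$ to $m_T$ in model $\sigma$. Since $T$ contains a lower symbol, this addition can only be multiplied by upper factors with supports disjoint from $T$. Since $T$ also contains an upper symbol, every such product is pure on a large set. After these corrections, the two densities differ only on large sets.

Now let $T$ be large, and choose $\sigma$ so that the symbols witnessing this are lower. There is a lower $u\in T$ such that every member of $P(u)$ is linked to a lower symbol of $T$. For touching tiles $r\succ v$, take $u=v$ and use (C2). For a wall and two tiles, take $u$ to be the wall and use (C3).

The lower symbols of $T$, together with $P(u)$, thus form a connected set. Every other symbol is linked to this set: symbols outside $N(u)$ are linked to $u$, and those in $A(u)$ are linked to $P(u)$. Hence $C=T\cup P(u)$ is connected and is linked to every symbol outside it. Adding a function to $m_C$ therefore changes (8) by exactly that function. Lemma C.2 allows us to add the remaining discrepancy on $T$.

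We now have one density $p$ on $V$ that has the form (8) in both models. The function $p-1$ is a small polynomial. The walls are linked only in $\Gamma_1$, so their component was corrected in model $1$, and their marginal is $1+k_{z_0z_1}$.

**Step 4: adding $a,b,y$.** Define the Markov chain density
$$\pi=\{1+\lambda^2\chi_1(x_a)\chi_1(x_{z_0})\}\{1+\lambda^{\ell+1}\chi_1(x_{z_0})\chi_1(x_y)\}\{1+\lambda^2\chi_1(x_y)\chi_1(x_b)\}.$$
Its marginal on $\{a,b\}$ is $\pi_{ab}=1+\lambda^{\ell+5}\chi_1(x_a)\chi_1(x_b)$. Write $\pi=\pi_0+\sum_{j=1}^2\pi_j\chi_j(x_y)$, where the $\pi_j$ do not involve $x_y$ and $\pi_1,\pi_2=O(\lambda^2)$. Put
$$\tilde\pi=\pi_0+\lambda^{-1}\sum_{j=1}^2\pi_j\chi_j(x_{z_1}),\qquad f_y=1+\lambda\sum_{j=1}^2\chi_j(x_{z_1})\chi_j(x_y).$$
Then $\int\tilde\pi f_y\,dx_{z_1}=\pi$. The marginals of $\tilde\pi$ on $\{a,b\}$ and on the walls are $\pi_{ab}$ and $1+k_{z_0z_1}$.

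For fixed $(x_a,x_b)$, split $\tilde\pi/\pi_{ab}-1-k_{z_0z_1}$ into its pure components $\eta_C$, where $C$ is $\{z_0\}$, $\{z_1\}$ or $\{z_0,z_1\}$. Each is a trigonometric polynomial in the wall variables whose coefficients are $O(\lambda)$ in $C^1$. It is therefore admissible on $C$ in $(F_1^+,\Gamma_1^+)$. Each also averages to zero under $\pi_{ab}$.

In that model, add $\eta_C$ to $m_C$, and set $m_{\{a\}}=\pi_{ab}-1$, $m_{\{b\}}=0$ and $m_{\{y\}}=f_y-1$. The walls are linked and $a,b,y$ are isolated, so (8) becomes
$$p^+=\pi_{ab}\,f_y\Big(p+\sum_C\eta_CQ_C\Big).$$
Here $Q_C$ is the part of (8) indexed by the sets $S\subset V$ that neither meet nor are linked to $C$. These sets contain only tiles. The term of a nonempty $S$ integrates to zero in the variable of any vertex of $S$ with no child in $S$. Thus $Q_C$ integrates to $1$ over the tiles. It follows that $p^+$ has marginal $p$ on $V$ and marginal $\pi$ on $\{a,z_0,y,b\}$. Also, $p^+-1$ is a small polynomial, because the denominator $\pi_{ab}$ cancels.

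We next represent $p^+$ in $(F_0^+,\Gamma_0^+)$. Keep the factors from Step 3, none of which has support $\{z_0\}$. Let $m_{\{a\}}$, $m_{\{z_0,y\}}$ and $m_{\{b\}}$ be the three factors of $\pi$, each minus one. Their supports are mutually unlinked, and each is linked to all of $V\setminus\{z_0\}$. So (8) equals $p+\pi-1$.

This agrees with $p^+$ except on sets $T$ that meet both $\{a,b,y\}$ and $V\setminus\{z_0\}$. For such a $T$, take $C=T\cup\{y\}$ if $T$ meets $\{b,y\}$, and $C=T\setminus\{z_0\}$ otherwise. In both cases $C$ is connected and is linked to every outside vertex except possibly $z_0$. Hence $m_C$ multiplies no other nonzero factor. Since $y\to b$ and $z_0\to a$, Lemma C.2 lets us add the discrepancy on $T$ to $m_C$.

**Step 5: gluing.** Lemma C.1 extends $p^+$ to densities $q_0$ and $q_1$ that include the connectors of $\Gamma_0^+$ and $\Gamma_1^+$ respectively. Set $q=q_0q_1/p^+$. The ratio $q_1/p^+$ is a conditional density given $X_W$, so the chain rule shows that $q\in\mathcal M(G^\circ)$. Symmetrically, $q\in\mathcal M(H^\circ)$. Finally, $q\to1$ in $C^1$ and $q_{ab}=\pi_{ab}$. ∎

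## Appendix D. Proofs of the main results

*Proof of Theorem 5.1.* **The graphs.** The blocks contribute at least $\binom D2+\overline D$ edges to $G$. This exceeds $\binom{d_0}2+|U|$, which bounds the surplus of $H$ elsewhere. So $(G,H)$ is a pair. Its number of vertices is at most $d_0+\overline D+(2D+\overline D)\le5\overline D$.

Every characteristic set of $G$ that contains $w$ is characteristic for $H$. A set that is characteristic only for $G$ therefore lies in the core or in a block, and each block is such a set. Hence $D(G,H)=D$. The set $U\cup\{w,a,b\}$ has size $\overline D$ and is characteristic only for $H$. Neither graph has a larger characteristic set, so $\overline D(G,H)=\overline D$.

Proposition 3.1 now gives the upper bound in (i) and the lower bound in (ii).

**The fast rate.** Write $p^\circ$ for the marginal of $p$ on the core, and define
$$\Lambda(p)=\inf_{q\in\mathcal M(H^\circ)}\|p^\circ-q\|_1+\sum_{\text{blocks }B}\Big\|p_B-\prod_{j\in B}p_j\Big\|_1.$$
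This vanishes on $\mathcal M(H)$, because integrating out $U\cup\{w\}$ changes only the factor of $a$. It is $L^1$-Lipschitz in marginals of at most $D$ variables. Histograms therefore give an estimator with
$$\mathbb E|\widehat\Lambda-\Lambda|\le Cn^{-1/(D+2)}$$
uniformly over $\mathcal D(G)\cup\mathcal D(H)$. Constants in this part depend only on $d$ and $L$.

Suppose the program makes at least $\tau=\lceil\log_2n\rceil$ steps. Let $p\in\mathcal D(G)$, so that $p^\circ\in\mathcal D(G^\circ)$ and
$$p=p^\circ\,p_U\,f_w(x_w\mid x_a,x_U)\prod_Bp_B.$$
Take $q\in\mathcal M(H^\circ)$ and let $\delta=\|p^\circ-q\|_1$. Replace the factors $q(x_b)q(x_a\mid x_b)$ of $q$ by $p_bp_a$, and call the result $q'$. By Proposition 4.3,
$$\|q'-q\|_1=\|p_ap_b-q_{ab}\|_1\le C(\tau^2\delta+2^{-\tau}).$$
The density $q'p_Uf_w\prod_B\prod_{j\in B}p_j$ belongs to $\mathcal M(H)$, since $p_U$ is a product density and $p_ap_Uf_w=p_U\,p_{w\mid U}\,p_{a\mid w,U}$. Taking the infimum over $q$ gives
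$$\rho^2(p,\mathcal M(H))\le C_1\{\tau^2\Lambda(p)+1/n\}.$$

If $\varepsilon^2<2C_1/n$, then (3) is trivial for a large enough constant. Otherwise, $\Lambda(p)\ge\varepsilon^2/(2C_1\tau^2)$ whenever the required answer is $G$, and $\Lambda(p)=0$ whenever it is $H$. Select $G$ when $\widehat\Lambda>\varepsilon^2/(4C_1\tau^2)$. Markov's inequality gives (3). If the program does not halt, (3) holds for every $n\ge2$, which proves the lower bound in (i).

**The slow rate.** Suppose the program halts. Fix a density $q$ from Proposition 4.4 so close to $1$ in $C^1$ that its factors in both core graphs are positive and $L/2$-Lipschitz. Extend it by independent uniform variables. Then $q\in\mathcal D(G)\cap\mathcal D(H)$, so the required answer at $q$ is $H$.

Apply Ingster's perturbation to $S=U\cup\{w\}$, which has size $\overline D-2$:
$$p_\omega=q\,\{1+\cos(2\pi x_a)\,g_\omega(x_S)\}.$$
This changes only the $G$-factor of $w$, so $p_\omega\in\mathcal D(G)$ for small $c$. The marginal of $p_\omega$ on $\{b\}\cup S$ is
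$$1+\tfrac\zeta2\cos(2\pi x_b)\,g_\omega(x_S).$$
But $H$ implies $b\perp S$. By (4),
$$\rho(p_\omega,\mathcal M(H))\gtrsim\zeta\,n^{-2/(\overline D+2)},$$
where $\zeta>0$ does not depend on $n$. By (5), every test has error probability at least $3/8$ at $q$ or at some $p_\omega$. This proves the upper bound in (ii). ∎

*Remark D.1.* To dispense with (G2), replace $q$ in the last step by the mixture of the densities $q\{1+\cos(4\pi x_a)g_\omega(x_U)\}$. The function $\cos(4\pi x_a)$ integrates to zero against $q(x_a\mid x_b)$, so only the $H$-factor of $a$ changes, and these densities lie in $\mathcal D(H)$. The graph $G$ implies $a\perp U$, so by (4) their distance from $\mathcal M(G)$ is at least of order $n^{-2/(\overline D+1)}$. By (5), the two mixtures are within total variation $1/2$ of each other. The exponent is therefore at most $2/(\overline D+1)$.

*Proof of Corollary 5.2.* For each program, take $D=d_0$. Consider the programs for which $\widehat\kappa(G,H)>2/(\overline D+2)$ for some $\overline D\ge D$. They form a recursively enumerable set, and by Theorem 5.1(ii) none of them halts. The set of all non-halting programs is not recursively enumerable, so some non-halting program is omitted. For that program and every $\overline D\ge d_0$,
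$$\kappa(G,H)\ge\frac1{2d_0+4},\qquad\widehat\kappa(G,H)\le\frac2{\overline D+2}\le\frac{10}d.$$
Letting $\overline D\to\infty$ gives the required sequence. ∎
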